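# The best constant in the noncommutative Etemadi inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Etemadi inequality $\mathrm P^*(K\lambda)\le C\max_k\tau(\mathbf 1_{(\lambda,\infty)}(|s_k|))$ for the partial sums $s_k$ of successively independent self-adjoint elements of a noncommutative probability space. Here $\mathrm P^*$ is the distribution function of the noncommutative maximum, and no commutation is assumed. Let
$$C_*=\frac{2}{1-w}=2.0996\ldots,\qquad\text{where } w\,\mathrm e^{w}=\mathrm e^{-3}.$$
We show by a random matrix construction that for $C<C_*$ the inequality fails for every $K$. For $C>C_*$ we prove that it holds with some $K=K(C)$. Both facts follow from an exact extremal profile at large levels. A second example shows that, even for weakly fully independent variables, Ottaviani's inequality and the classical constant $2$ in the inequalities of Lévy and Szewczak fail for every $K$.

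## 1. Introduction and preliminaries

For independent random variables, the tail of the largest partial sum is controlled by the tails of the individual sums $S_1,\dots,S_n$. Ottaviani's inequality states that
$$\mathbb P\Big(\max_k|S_k|>2\lambda\Big)\,\min_k\mathbb P(|S_n-S_k|\le\lambda)\le\mathbb P(|S_n|>\lambda),$$
and Lévy's inequality gives $\mathbb P(\max_k|S_k|>\lambda)\le2\,\mathbb P(|S_n|>\lambda)$ for symmetric summands; see [8]. Etemadi [5] proved that
$$\mathbb P\Big(\max_k|S_k|>3\lambda\Big)\le3\max_k\mathbb P(|S_k|>\lambda),$$
and Szewczak [11] replaced the factor $3$ on the right by $2$.

Noncommutative maximal inequalities for sums go back to Cuculescu [2] and Batty [1]. Talebi, Moslehian and Sadeghi [12] gave an Etemadi inequality with constant $3$ for weakly fully independent operators whose partial sums satisfy $s_ks_n=s_ns_k$. Under the same hypothesis they later gave versions of the Lévy and Ottaviani inequalities [10]. We ask how far the constant can be lowered once this hypothesis is dropped.

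Let $\mathfrak M$ be a von Neumann algebra with a normal faithful tracial state $\tau$. For $a\in\mathfrak M$ and $t\ge0$ put
$$N(a,t)=\tau(\mathbf 1_{(t,\infty)}(|a|)),\qquad \operatorname{rk}(a)=N(a,0).$$
We use the same notation for other finite traces. By [6], $N(a^*,t)=N(a,t)$ and
$$N(a+b,t+t')\le N(a,t)+N(b,t'),\qquad N(ab,tt')\le N(a,t)+N(b,t').$$

Two subalgebras are *independent* if $\tau(ab)=\tau(a)\tau(b)$ for $a$ in the first and $b$ in the second. Let $x_1,\dots,x_n\in\mathfrak M$ be self-adjoint, and put $s_0=0$, $s_k=x_1+\dots+x_k$ and $\mathfrak M_k=W^*(x_1,\dots,x_k)$. The sequence is *successively independent* if $\mathfrak M_k$ is independent of $W^*(x_{k+1})$ for all $k<n$. It is *weakly fully independent* if $\mathfrak M_k$ is independent of $W^*(x_{k+1},\dots,x_n)$ for all $k<n$. An element $x$ is *symmetric* if $x$ and $-x$ have the same distribution.

With infima taken over projections $e$, set
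$$\mathrm P^*(t)=\inf\{\tau(e^\perp):\max_k\|s_ke\|\le t\},\qquad \mathrm P_*(t)=\inf\{\tau(e^\perp):\max_k\|e|s_k|e\|\le t\}.$$
Then $\mathrm P_*\le\mathrm P^*$, and in the commutative case both equal $\mathbb P(\max_k|S_k|>t)$. The projection built in [12, Theorem 3.2] has trace at least $\mathrm P_*(3\lambda)$. We prove lower bounds for $\mathrm P_*$ and upper bounds for $\mathrm P^*$, so all results apply to both.

We need three known facts.

* If $G\ge0$ and $\|eGe\|\le t$, then $e\wedge\mathbf 1_{(t,\infty)}(G)=0$, and hence
$$\tau(e^\perp)\ge N(G,t).\tag{1.1}$$
* Let $\mathcal E_k$ be an increasing family of trace preserving conditional expectations. For any element $h$ and any $t>0$ there is a projection $e$ with
$$\max_k\|\mathcal E_k(h)e\|\le t,\qquad\tau(e^\perp)\le t^{-2}\|h\|_2^2.\tag{1.2}$$
This is Cuculescu's inequality [2] for $h^*h$, combined with the Kadison–Schwarz inequality.
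* Triangular truncation is of weak type $(1,1)$ [3]: there is an absolute constant $c$ such that, for mutually orthogonal projections $p_k$,
$$N\Big(\sum_{k\ge l}p_kap_l,\ t\Big)\le c\,\|a\|_1/t.\tag{1.3}$$

For $0<\epsilon<\frac12$ define
$$\psi(\epsilon)=\int_0^\epsilon\frac{1-t}{1-2t}\,dt=\frac\epsilon2-\frac14\log(1-2\epsilon),\qquad\Psi(\epsilon)=\min\{1,\psi(\epsilon)\}.$$
In Section 2 we construct successively independent sequences with $\max_kN(s_k,\lambda)\le\epsilon$ for which $\mathrm P_*(K\lambda)$ is almost $\Psi(\epsilon)$, however large $K$ is. In Section 3 we show that the constant $2$ fails under weakly full independence as well, and so does the Ottaviani type estimate on which the proof in [12] rests. In Section 4 we prove that $\Psi$ is also an upper bound as $K\to\infty$, which identifies the constant $C_*$.

## 2. A lower bound in the noncommutative Etemadi inequality

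A rank one matrix added to $S$ does not raise the rank if just one of its two vectors lies in the corresponding range of $S$ or $S^*$. The other vector still enlarges the span of all the summands. Independence prescribes how often each vector lies in the range, but it allows us to make these two events disjoint.

**Theorem 2.1** (Extremal random matrices). *Let $0<\epsilon<\frac12$, $\eta>0$ and $K\ge1$. There are successively independent, identically distributed, symmetric self-adjoint elements $x_1,\dots,x_n$ of an algebra of random matrices, and a number $\lambda>0$, such that*
$$\max_k\operatorname{rk}(s_k)\le\epsilon,\qquad\mathrm P_*(K\lambda)\ge\Psi(\epsilon)-\eta.$$

*Proof.* Let $m$ be even. We work in $L_\infty(\Omega)\otimes\mathbb M_{2m}$, where $\tau$ is the expected normalized trace. We choose random unit vectors $u_k,v_k\in\mathbb C^m$ and put
$$x_k=\begin{pmatrix}0&u_kv_k^*\\v_ku_k^*&0\end{pmatrix},\qquad T_k=\sum_{j\le k}u_jv_j^*,\qquad R_k=\operatorname{rank}T_k.$$
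Suppose that the first $k-1$ pairs have been chosen and that $r=R_{k-1}/m\le\frac12$. Let $U$ and $V$ be the ranges of $T_{k-1}$ and $T_{k-1}^*$. Select one of the following cases, and then take $u_k,v_k$ independent and uniform on the unit spheres of the indicated subspaces:

1. with probability $r$: $u_k\in U$ and $v_k\in V^\perp$;
2. with probability $r$: $u_k\in U^\perp$ and $v_k\in V$;
3. with probability $1-2r$: $u_k\in U^\perp$ and $v_k\in V^\perp$.

In case 1 the range of $T_k$ lies in $U$, and $T_k$ maps $V$ onto $U$, so $R_k=R_{k-1}$. The same holds in case 2 by taking adjoints. In case 3 we have $R_k=R_{k-1}+1$. Since $m$ is even, $R_k$ never exceeds $m/2$.

The vector $u_k$ lies in $U$ with probability $\dim U/m$ and in $U^\perp$ otherwise. Hence the mean of $u_ku_k^*$ given the past is $m^{-1}\mathbf 1$, and likewise for $v_k$. Thus, given the past, $x_k$ has mean $0$ and $x_k^2$ has mean $m^{-1}\mathbf 1$. As $x_k^3=x_k$, the algebra $W^*(x_k)$ is spanned by $1,x_k,x_k^2$. So the sequence is successively independent, identically distributed and symmetric.

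Given the past, $R_k$ has mean $1+(1-2/m)R_{k-1}$ and variance at most $1$. Therefore
$$\operatorname{rk}(s_k)=\frac{\mathbb ER_k}{m}=\frac12\Big(1-\Big(1-\frac2m\Big)^k\Big),\qquad\operatorname{Var}R_k\le k.$$
Let $n$ be the largest integer with $\operatorname{rk}(s_n)\le\epsilon$. As $m\to\infty$, we have $n/m\to-\frac12\log(1-2\epsilon)$, and $R_n/m\to\epsilon$ in probability.

Let $n_1,n_2$ count the occurrences of cases 1 and 2 up to time $n$. Then $n_1+n_2+R_n=n$. The difference $n_1-n_2$ is the value at time $n$ of a centred martingale with increments bounded by $1$. Consequently $(n-n_1)/m$ and $(n-n_2)/m$ both tend to $\psi(\epsilon)$ in probability.

The span of $u_1,\dots,u_{k-1}$ contains $U$. Unless it is all of $\mathbb C^m$, it therefore meets $U^\perp$ in a proper subspace of $U^\perp$, and in cases 2 and 3 it almost surely does not contain $u_k$. Thus the $u_k$ span a space of dimension at least $\min\{m,n-n_1\}$. Similarly, the $v_k$ span a space of dimension at least $\min\{m,n-n_2\}$.

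The direct sum of these two spans is the range of $G=\sum_k|s_k|$. Fix $m$ so large that $\operatorname{rk}(G)>\Psi(\epsilon)-\eta$. By (1.1), $\mathrm P_*(K\lambda)\ge N(G,nK\lambda)$, and the right side tends to $\operatorname{rk}(G)$ as $\lambda\to0$. ∎

## 3. Failure of the noncommutative Lévy and Ottaviani inequalities

We now impose the independence assumed in [10, 12]. We start from sparse copies of the Duffin–Kemmer–Petiau matrices [9], whose real linear combinations all have rank below $\frac12$. A small free perturbation of the first variable destroys their common kernel. A very large second variable then hides this perturbation from the partial sums.

**Theorem 3.1** (A weakly fully independent example). *Let $n=25$ and $\epsilon_1=\frac12\big(1-(\frac23)^{25}\big)$. For every $K\ge1$ and $\eta>0$ there are weakly fully independent symmetric self-adjoint elements $x_1,\dots,x_n$ and a number $\lambda>0$ such that*
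$$N(s_k-s_j,\lambda)\le\epsilon_1+\eta\quad(0\le j<k\le n),\qquad\mathrm P_*(K\lambda)\ge1-\eta.$$

*Proof.* Let $\gamma_1,\dots,\gamma_n$ be anticommuting self-adjoint unitaries generating the Clifford algebra $\mathcal C$, with the trace that vanishes on nonempty ordered monomials. Let $\chi_1,\dots,\chi_n$ be independent $\{0,1\}$-valued variables with mean $\frac13$. Put $\mathfrak A=L_\infty(\{0,1\}^n)\otimes\mathcal C\otimes\mathcal C$, and let $\mathfrak A_I$ be generated by $\chi_k$, $\gamma_k\otimes1$ and $1\otimes\gamma_k$ for $k\in I$. The ordered monomials in these generators, with $\chi_k$ centred, form an orthogonal basis. Hence
$$\mathcal E_{\mathfrak A_I}(\mathfrak A_J)\subset\mathfrak A_{I\cap J}.\tag{3.1}$$
Define
$$b_k=\tfrac12\chi_k(\gamma_k\otimes1+1\otimes\gamma_k),\qquad q_k=b_k^2=\tfrac12\chi_k(1+\gamma_k\otimes\gamma_k).$$
The $q_k$ are commuting independent projections of trace $\frac16$. For fixed values of the $\chi_k$, a real linear combination of the $b_k$ is a multiple of $\gamma\otimes1+1\otimes\gamma$, with $\gamma$ a traceless self-adjoint unitary. It vanishes when all $\chi_k$ are $0$. Thus
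$$\operatorname{rk}\Big(\sum_kc_kb_k\Big)\le\epsilon_1\qquad(c_k\in\mathbb R).\tag{3.2}$$

Let $\mathfrak M=(\mathfrak A*W^*(u))\otimes W^*(\zeta)$, where $u$ is a Haar unitary and $\zeta$ is a Rademacher variable. Alternating centred words that contain a nonzero power of $u$ are orthogonal to $\mathfrak A$. Therefore
$$\mathcal E_{\mathfrak A}\big(W^*(u,\zeta,\mathfrak A_I)\big)=\mathfrak A_I.\tag{3.3}$$

*The perturbation.* Put $v=b_1q_2$, $d=q_1q_2$ and $g=q_2^\perp-(1-\chi_2)q_1$. Since $b_1$ anticommutes with $\gamma_2\otimes\gamma_2$,
$$v+v^*=\chi_2b_1,\qquad v^*v=d,\qquad vv^*=(\chi_2-q_2)q_1\le g.$$
For small $\alpha>0$ let $v_\alpha$ be the partial isometry in the polar decomposition of $v+\alpha gud$. Then $v_\alpha^*v_\alpha=d$ and $v_\alpha v_\alpha^*\le g$. Moreover, $\Delta=v_\alpha-v$ tends to $0$ in norm with $\alpha$. Set
$$y=(1-\chi_2)b_1+v_\alpha+v_\alpha^*=b_1+\Delta+\Delta^*.$$
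Its square $y^2=(1-\chi_2)q_1+d+v_\alpha v_\alpha^*$ is a sum of three mutually orthogonal projections, and $y^2\to q_1$.

We next restore exact independence. The algebra $\mathfrak A_{\{2\}}$ is abelian, with eight atoms $a_i$ of trace at least $\frac1{12}$. Put $\rho=\max_i\tau(y^2a_i)/\tau(a_i)$. All eight ratios tend to $\frac16$ as $\alpha\to0$. The projection $a_i(1-\chi_1)\wedge(v_\alpha v_\alpha^*)^\perp$ is orthogonal to $y^2$ and has trace at least $\frac1{18}-\frac1{36}$. The algebra $W^*(u,\mathfrak A_{\{1,2\}})$ is diffuse, so for small $\alpha$ it contains a subprojection $h_i$ of this projection with $\tau(h_i)=\rho\tau(a_i)-\tau(y^2a_i)$. Let $h=\sum_ih_i$. Then
$$hy=0,\qquad\mathcal E_{\mathfrak A_{\{2\}}}(y^2+h)=\rho\mathbf 1.$$
Fix $\alpha$ so small that $\tau(h)\le\eta$ and $\rho\le\epsilon_1$. For a parameter $M\ge1$ define the symmetric variables
$$x_1=\zeta(y+h),\qquad x_2=M^3b_2,\qquad x_k=M^2b_k\quad(3\le k\le n).$$

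*Independence.* For $k\ge2$ we have $\mathfrak M_k\subset W^*(u,\zeta,\mathfrak A_{[1,k]})$, which is independent of $\mathfrak A_{[k+1,n]}$ by (3.1) and (3.3). The algebra $\mathfrak M_1$ is spanned by $1$, $x_1$ and $x_1^2=y^2+h$. By (3.1) and (3.3), the expectation onto $\mathfrak A_{[2,n]}$ agrees on $\mathfrak M_1$ with the expectation onto $\mathfrak A_{\{2\}}$. It sends $x_1$ to $0$ and $x_1^2$ to $\rho\mathbf 1$. So the sequence is weakly fully independent.

*The maximum is large.* We claim that $G=x_1^2+\sum_{k\ge2}q_k$ is injective. Let $E=\prod_{k\ge2}q_k^\perp$, so that $\tau(E)=(\frac56)^{24}<\frac1{72}$. If $G\xi=0$, then $E\xi=\xi$ and $y^2\xi=0$. Hence $g\xi=\xi$ and $v_\alpha^*\xi=0$, which gives
$$v^*\xi+\alpha du^*\xi=0.$$
Let $d'\in\mathfrak A$ be $d$ minus the range projection of $v^*E$. Then $d'u^*\xi=0$ and $\tau(d')\ge\frac1{36}-\tau(E)>\tau(E)$. So $\xi$ lies in the ranges of the free projections $E$ and $u(1-d')u^*$, whose traces add up to less than $1$. Such projections have zero meet [13], and thus $\xi=0$.

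Suppose that $\|e|s_k|e\|\le K\lambda$ for all $k$. Then $\|s_ke\|^2\le\|s_k\|K\lambda\le nM^3K\lambda$. It follows that $\|x_1e\|^2\le K\lambda$ and, for $k\ge2$,
$$\|q_ke\|^2\le M^{-4}\|x_ke\|^2\le4nK\lambda.$$
By (1.1), $\mathrm P_*(K\lambda)\ge N(G,4n^2K\lambda)$. Since $G$ is injective and does not depend on $M$, we can fix $\lambda>0$ such that $\mathrm P_*(K\lambda)\ge1-\eta$ for all $M\ge1$.

*The individual sums are small.* For $j\ge1$ the required bound follows from (3.2), and $\operatorname{rk}(s_1)=\rho$. Let $k\ge2$ and put
$$z=\zeta b_1+x_2+\dots+x_k,\qquad X=\zeta M^{-3}\Delta b_2.$$
Then $\operatorname{rk}(z)\le\epsilon_1$ by (3.2), applied for each value of $\zeta$. Since $\Delta q_2=\Delta$, we have $Xz=\zeta\Delta+O(M^{-1})$ and $XzX^*=O(M^{-3})$ in norm. Therefore
$$s_k=(1+X)z(1+X)^*+\zeta h+O(M^{-1}).$$
For large $M$ this gives $N(s_k,\lambda)\le\epsilon_1+\eta$. ∎

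**Corollary 3.2.** *For every $K\ge1$, each of the following inequalities fails for some $\lambda>0$ and some weakly fully independent symmetric self-adjoint variables:*
$$\mathrm P_*(K\lambda)\le2\max_kN(s_k,\lambda),\qquad\mathrm P_*(K\lambda)\le2N(s_n,\lambda),$$
$$\mathrm P_*(K\lambda)\,\min_k\big(1-N(s_n-s_k,\lambda)\big)\le N(s_n,\lambda).$$

*Proof.* Since $\epsilon_1<\frac12$, it suffices to take $\eta$ small in Theorem 3.1. ∎

**Remark 3.3.** The proof of [12, Theorem 3.2] passes through the estimate
$$\tau(p)\le N(s_n,\lambda)+\tau(p)\max_k\tau\big(\mathbf 1_{[2\lambda,\infty)}(|s_n-s_k|)\big)$$
for a projection $p$ with $\tau(p)\ge\mathrm P_*(3\lambda)$. By Theorem 3.1 this estimate is false without the hypothesis $s_ks_n=s_ns_k$.

## 4. The sharp noncommutative Etemadi inequality

We prove that the example of Section 2 is extremal. Two auxiliary lemmas show that the summands have bounded total dispersion. They play the role that the converse Kolmogorov inequality plays in the classical theory. Put $\varphi(t)=t^2/(1+t^2)$, and note that
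$$\min\{1,t^2\}\le\varphi(t)+2(\varphi-\varphi^2)(t).\tag{4.1}$$

**Lemma 4.1.** *Let $s,x$ be self-adjoint, with $W^*(s)$ and $W^*(x)$ independent and $\tau(x(1+x^2)^{-1})=0$. Put*
$$a=\tau(\varphi(s)),\quad b=\tau(\varphi(x)),\quad a'=\tau(\varphi(s+x)),\quad\omega=\tau\big((\varphi-\varphi^2)(s+x)\big)^{1/2}.$$
*Then, with an absolute constant $C_0$,*
$$a+b-2ab\le\tau(\min\{1,(s+x)^2\}),\tag{4.2}$$
$$a'\ge a+b\,(1-2a-C_0\,\omega^{1/6}).\tag{4.3}$$

*Proof.* Set
$$R=(1+is)^{-1},\quad Q=(1+ix)^{-1},\quad T=(1+is+ix)^{-1},\quad A=1-R,\quad B=1-Q.$$
The operators $2R-1$, $2Q-1$ and $2T-1$ are unitary. Also $|A|^2=\operatorname{Re}A=\varphi(s)$, $|B|^2=\operatorname{Re}B=\varphi(x)$ and $\tau(B)=b$.

The operator $B-A^*=R^*-Q=iR^*(s+x)Q$ is a contraction whose singular numbers are at most those of $s+x$. By independence, $\|B-A^*\|_2^2=a+b-2ab$. This proves (4.2). If $b\ge\omega$, then (4.3) follows from (4.1) and (4.2). Assume from now on that $b<\omega$.

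The identity $1+is+ix=(1+is)(1-AB)(1+ix)$ gives $T=Q(1-AB)^{-1}R$. As $Q=1-AB-RB$, we obtain
$$R-T=RBR+D,\qquad D=RB\,G(A)\,R,\qquad\text{where } G(Y)=(1-YB)^{-1}-1.$$
We have $2D=[R(1-2B)R-A^2]-(2T-1)$. The bracket is a contraction, because $R$ is normal and $|R|^2+|A|^2=1$. Hence $\|D\|\le1$.

Let $p=\mathbf 1_{(1,\infty)}(|s|)$, $E=A-p$ and $\nu=\|E\|_2$. Then
$$R=p^\perp-E,\qquad|E|^2=\min\{\varphi,1-\varphi\}(s),\qquad\|EB\|_2=\|BE\|_2=\nu\sqrt b.$$
Fix $0<\theta\le\frac12$. Let $p_1$ be the spectral projection of $p|B|^2p$ for $[1-\theta,1]$, and let $p_0=p-p_1$. The operator $z=p_0Qp_0$ has real part
$$H=p_0|Q|^2p_0=p_0-p_0|B|^2p_0\ge\theta p_0.$$
Taking inverses in $p_0\mathfrak Mp_0$, we get $\|z^{-1}\|\le\theta^{-1}$, $G(p_0)=z^{-1}B$ and $\|(1-p_0B)^{-1}\|\le2/\theta$.

Since $\tau(H)=\operatorname{Re}\tau(z)\le\|zH^{-1/2}\|_2\,\tau(H)^{1/2}$, we have
$$\|p^\perp Bp_0H^{-1/2}\|_2^2\le\|Qp_0H^{-1/2}\|_2^2-\|zH^{-1/2}\|_2^2\le\tau(p_0-H)=\tau(p_0|B|^2).$$
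The same bound holds for $B^*$, and $\|H^{1/2}z^{-1}H^{1/2}\|\le1$. Thus $\|p^\perp Bz^{-1}Bp^\perp\|_1\le\tau(p_0|B|^2)$. Replacing $p^\perp$ by $R$ on both sides yields
$$\|RB\,G(p_0)R\|_1\le\tau(p_0|B|^2)+2\theta^{-1}\nu b.$$

By Chebyshev's inequality there is a projection $p_2$ with $\|p_2^\perp EB\|\le\theta/4$ and $\tau(p_2)\le16\theta^{-2}\nu^2b$. Put $A'=p_0+p_2^\perp E$. Then $\|(1-A'B)^{-1}\|\le4/\theta$. The resolvent identity gives
$$\|G(A')-G(p_0)\|_2\le8\theta^{-2}\nu\sqrt b,\qquad\operatorname{rk}(G(A)-G(A'))\le\tau(p_1)+\tau(p_2).$$
A contraction $D$ satisfies $\|D\|_1\le\operatorname{rk}(D-D')+\|D'\|_1$ for every $D'$, as one sees by splitting along the support of $D-D'$. Take $D'=RB\,G(A')R$, and use $\tau(p_1)\le(1+2\theta)\tau(p_1|B|^2)$ and $\tau(p|B|^2)=\tau(p)b$. We find
$$\|D\|_1\le b\,\big(\tau(p)+2\theta+26\theta^{-2}\nu\big).$$
Now $\tau(p)\le a+\nu^2$. Choosing $\theta=\nu^{1/3}/2$, or letting $\theta\to0$ if $\nu=0$, we get $\|D\|_1\le b(a+O(\nu^{1/3}))$. Since $\operatorname{Re}R^2\ge1-\varphi(s)-2|E|^2$,
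$$a'-a=b\operatorname{Re}\tau(R^2)+\operatorname{Re}\tau(D)\ge b\,\big(1-2a-O(\nu^{1/3})\big).$$
Finally, $\|R-T\|_2\le\sqrt b+\|D\|_1^{1/2}=O(\sqrt b)$ and $\omega=\|T-T^2\|_2$. Hence
$$\nu\le\sqrt2\,\|R-R^2\|_2\le\sqrt2\,\big(\omega+3\|R-T\|_2\big)=O(\sqrt\omega),$$
and (4.3) follows. ∎

From now on we fix $0<\epsilon_0<\frac12$ and put $\gamma=(1-2\epsilon_0)/4$. The letter $C$ denotes constants depending only on $\epsilon_0$.

**Lemma 4.2.** *If $x_1,\dots,x_n$ are successively independent and $\max_kN(s_k,1)\le\epsilon_0$, then there are $c_k\in[-3,3]$ with $\sum_k\tau(\varphi(x_k-c_k))\le C$.*

*Proof.* For a small $\kappa>0$ depending only on $\epsilon_0$, define
$$\Phi(s)=\inf\{\tau(\varphi((s-c)/t))+\kappa\log t:\ c\in\mathbb R,\ t\ge1\}.$$
Taking $c=0$ and $t=\kappa^{-1/2}$ shows that $\Phi(s_n)\le\frac12-\gamma$ when $\kappa$ is small.

We argue backwards in $k$. Suppose that $\Phi(s_k)\le\frac12-\gamma$. The infimum is then attained at some $(c,t)$ with $t\le\mathrm e^{1/\kappa}$. Its right derivative in $\log t$ is nonnegative, so
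$$2\tau\big((\varphi-\varphi^2)((s_k-c)/t)\big)\le\kappa.\tag{4.4}$$
Let $(c_k,t')$ minimize $\tau\big(\log(t'+(x_k-c_k)^2/t')\big)$ over $\mathbb R\times[t,\infty)$. This is a constrained form of the conformal barycentre of [4]. Put
$$x=(x_k-c_k)/t',\qquad s=(s_{k-1}-c+c_k)/t',$$
and use the notation of Lemma 4.1. Differentiating at the minimum gives $\tau(x(1+x^2)^{-1})=0$ and $b\le\frac12$, with $b=\frac12$ if $t'>t$. By (4.2), (4.1) and (4.4),
$$a+b-2ab\le\tau\big(\min\{1,(s_k-c)^2/t^2\}\big)\le\tfrac12-\gamma+\kappa.$$
That is, $(1-2a)(1-2b)\ge2\gamma-2\kappa>0$. Hence $t'=t$ and $1-2a\ge2\gamma-2\kappa$.

For small $\kappa$, (4.3) and (4.4) now give $a'\ge a+\gamma b$. Therefore
$$\Phi(s_{k-1})\le\Phi(s_k)-\gamma b\le\Phi(s_k)-\gamma\mathrm e^{-2/\kappa}\,\tau(\varphi(x_k-c_k)).$$
The induction continues, and summing over $k$ gives the required bound.

It remains to bound the $c_k$. We have $N(x_k,2)\le1-4\gamma$. So $|c_k|>3$ implies $\tau(\varphi(x_k-c_k))\ge2\gamma$. Replacing such a $c_k$ by $0$ multiplies its term by at most $1/(2\gamma)$. ∎

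**Theorem 4.3** (Sharp noncommutative Etemadi inequality). *For $0<\epsilon_0<\frac12$ and $\eta>0$ there is $K=K(\epsilon_0,\eta)$ with the following property. If $x_1,\dots,x_n\in\mathfrak M$ are successively independent and self-adjoint, $\lambda>0$, $0<\epsilon\le\epsilon_0$ and $\max_kN(s_k,\lambda)\le\epsilon$, then*
$$\mathrm P^*(K\lambda)\le\Psi(\epsilon)+\eta\epsilon.$$

*Proof.* We may assume that $\lambda=1$. Fix a small $\theta\in(0,\frac12)$ and put
$$\Lambda=\exp(\theta^{-2}),\qquad\Gamma=2\Lambda^2/\theta,\qquad J=\lceil1/\theta\rceil.$$

*Step 1. Truncation.* Take the $c_k$ from Lemma 4.2. For $L\ge1$ let
$$q_k=\mathbf 1_{(L,\infty)}(|x_k-c_k|),\qquad z_k=(x_k-c_k)q_k,\qquad y_k=x_k-z_k,\qquad Y_k=\sum_{j\le k}y_j,$$
$$\delta_k=\tau(q_k),\qquad\delta=\sum_k\delta_k,\qquad\mu=\delta+\epsilon,\qquad\sigma^2=1+\sum_k\|y_k-c_k\|_2^2.$$
By Lemma 4.2, $\delta\le C$ for every $L$, and $\int_1^\infty\sigma^2L^{-3}\,dL\le C$. We can therefore fix $L$, bounded in terms of $\theta$ and $\epsilon_0$ only, such that $L\ge\Gamma^J\sigma$.

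We claim that $|\tau(Y_k)|\le C\sigma$. Divide $\{1,\dots,n\}$ into at most $C$ intervals, each of which is a singleton or carries $\sum\delta_i\le\gamma$. For a singleton use $|\tau(y_i)|\le3+\sigma$. If $(j,k]$ lies in an interval of the second kind, write
$$\tau(Y_k-Y_j)\mathbf 1=(s_k-s_j)-\sum_{j<i\le k}z_i-\sum_{j<i\le k}(y_i-\tau(y_i)).$$
The value of $N(\,\cdot\,,2+\sigma\gamma^{-1/2})$ on this scalar is at most $(1-4\gamma)+\gamma+\gamma<1$. So the scalar has modulus at most $2+\sigma\gamma^{-1/2}$, and the claim follows.

For $a\in\mathfrak M_k$, the elements $a(y_j-\tau(y_j))$ with $j>k$ are orthogonal in $L_2$, with squared norms $\|a\|_2^2\operatorname{var}(y_j)$. Together with the claim, this gives
$$\|a(Y_n-Y_k)\|_2\le C\sigma\|a\|_2\qquad(a\in\mathfrak M_k).\tag{4.5}$$

By the pigeonhole principle, one of the numbers $\ell=\Gamma^i\sigma$ with $0\le i<J$ satisfies
$$\sum_k\delta_k\big(N(s_{k-1},\ell)-N(s_{k-1},\Gamma\ell)\big)\le\theta\delta.\tag{4.6}$$
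Put $r_k=N(s_k,\Gamma\ell)\le\epsilon$ and $I_m=\sum_{k>m}\delta_kr_{k-1}$.

*Step 2. A triangular system.* Let $f_k=\mathbf 1_{[0,\ell]}(|s_k|)$, and define
$$W_k=q_kf_{k-1}\in\mathfrak M_k,\qquad F_k=s_{k-1}+Y_n-Y_{k-1}.$$
Then $s_n=F_k+\sum_{j\ge k}z_j$. Since $q_k(y_k-c_k)=0$,
$$W_kF_k=W_k(s_{k-1}+c_k)-q_kf_{k-1}^\perp(y_k-c_k)+W_k(Y_n-Y_k).$$
By independence, the middle term has squared $L_2$-norm at most $\epsilon\|y_k-c_k\|_2^2$. Using $\|W_k\|_2^2\le\delta_k$ and (4.5), we obtain
$$\sum_k\|W_kF_k\|_2^2\le C\ell^2\mu.\tag{4.7}$$

Fix $0\le m\le n$. Within this step we use only the indices $m,\dots,n$, and we treat $s_m$ as the first summand by redefining
$$q_m=W_m=\mathbf 1_{(\Gamma\ell,\infty)}(|s_m|),\qquad z_m=s_mq_m,\qquad F_m=s_mq_m^\perp+Y_n-Y_m.$$
For $m=0$ we have $q_0=0$. The formula for $s_n$ remains valid, and so does (4.7), by (4.5).

We work with matrices over $\mathfrak M$ and the trace $\operatorname{Tr}\otimes\tau$, written $\operatorname{Tr}$. Let $\mathfrak N$ be the corner determined by $\mathbf q=\operatorname{diag}(q_m,\dots,q_n)$, so that $\operatorname{Tr}\mathbf q\le\mu$. Consider the columns
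$$\mathbf W=(W_k)_k,\qquad\mathbf F=(W_kF_k)_k,\qquad\mathbf Z=(z_k)_k.$$
Let $\mathbf D=\operatorname{diag}(z_k)$, and let $\mathbf A\in\mathfrak N$ be upper triangular with entries $W_kq_j$ for $j\ge k$. Then
$$\mathbf Ws_n=\mathbf A\mathbf Z+\mathbf F,\qquad\mathbf Ws_n\mathbf W^*=\mathbf A\mathbf D\mathbf A^*+\mathbf E,\tag{4.8}$$
where $\mathbf E_{kl}=W_kF_{\max\{k,l\}}W_l^*$.

The matrix $\mathbf E$ is self-adjoint, and its lower triangular part is that of $\mathbf F\mathbf W^*$. We have $\|\mathbf W\|_2^2\le\mu$, and so $\|\mathbf F\mathbf W^*\|_1\le C\ell\mu$ by (4.7). Hence (1.3) and Chebyshev's inequality give
$$N(\mathbf E,\ell/\theta)\le C\theta\mu,\qquad N(\mathbf F,\ell/\theta)\le C\theta\mu.$$
Since $s_n$ is a contraction plus an operator of rank at most $\epsilon$, we also have
$$N(\mathbf Ws_n,\ell/\theta)\le\epsilon+\theta\mu,\qquad N(\mathbf Ws_n\mathbf W^*,\ell/\theta)\le\epsilon+\theta\mu.$$

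The diagonal entries of $\mathbf A$ are $q_m$ and $q_k-q_kf_{k-1}^\perp q_k$ for $k>m$. Obtain $\mathbf B$ from $\mathbf A$ by applying the function $\max\{\,\cdot\,,\theta\}$ to each of these entries in $q_k\mathfrak Mq_k$. Markov's inequality, independence and (4.6) give
$$\operatorname{rk}(\mathbf B-\mathbf A)\le\frac1{1-\theta}\sum_{k>m}\delta_kN(s_{k-1},\ell)\le I_m+C\theta\mu.$$
By independence, $\|W_kq_j\|_2^2=\|W_k\|_2^2\,\delta_j$ for $j>k$. Thus $\|\mathbf B\|_2^2\le\mu+\mu^2\le C\mu$.

The matrix $\mathbf B$ is the product of its diagonal and a unipotent matrix. By multiplicativity of the Fuglede–Kadison determinant [7], $\operatorname{Tr}\log|\mathbf B|\ge-\mu\log(1/\theta)$ in $\mathfrak N$. Since $\operatorname{Tr}\log^+|\mathbf B|\le\|\mathbf B\|_2^2$, it follows that
$$N(\mathbf B^{-1},\Lambda)\le\frac{(C+\log(1/\theta))\mu}{\log\Lambda}\le C\theta\mu.$$

Now replace $\mathbf A$ by $\mathbf B$ in (4.8) and solve for $\mathbf Z$ and $\mathbf D$. The rank of $\mathbf B-\mathbf A$ enters once in the first equation and twice in the second. We obtain
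$$N(\mathbf Z,\Gamma\ell)\le\epsilon+I_m+C\theta\mu,\qquad N(\mathbf D,\Gamma\ell)\le\epsilon+2I_m+C\theta\mu.\tag{4.9}$$

*Step 3. The profile.* Since $L\ge\Gamma\ell$, we have $N(\mathbf D,\Gamma\ell)=r_m+\sum_{k>m}\delta_k$. Put $\epsilon'=\epsilon+C\theta\mu$, with the constant of (4.9). The second inequality in (4.9) then reads
$$r_m\le\rho_m:=\epsilon'-\sum_{k>m}\delta_k(1-2r_{k-1})\qquad(0\le m\le n).$$
For $m=0$ it gives $4\gamma\delta\le\epsilon+C\theta(\delta+\epsilon)$. If $\theta$ is small in terms of $\epsilon_0$, we conclude that $\mu\le C\epsilon$ and $\epsilon'\le\frac12-\gamma$.

The numbers $\rho_m$ increase from $\rho_0\ge0$ to $\rho_n=\epsilon'$. Therefore
$$I_0=\sum_k\frac{r_{k-1}}{1-2r_{k-1}}(\rho_k-\rho_{k-1})\le\int_0^{\epsilon'}\frac{t\,dt}{1-2t}\le\psi(\epsilon)-\epsilon+C\theta\epsilon.$$
From now on take $m=0$. By the first inequality in (4.9), the projection $e_1=\mathbf 1_{[0,\Gamma\ell]}(|\mathbf Z|)\in\mathfrak M$ satisfies
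$$\tau(e_1^\perp)\le\psi(\epsilon)+C\theta\epsilon.$$

*Step 4. Sums of the large parts.* Let $\mathbf Q$ be the row $(q_1,\dots,q_n)$, and let $\mathbf P_k=\operatorname{diag}(q_1,\dots,q_k,0,\dots,0)$. Then $\sum_{j\le k}z_j=\mathbf Q\mathbf P_k\mathbf Z$. The matrix $\mathbf H=\mathbf Q^*\mathbf Q-\mathbf q$ has zero diagonal, and $\|\mathbf H\|_2^2\le\delta^2$ by independence.

Its conditional expectations onto the increasing algebras $\mathbf P_k\mathfrak N\mathbf P_k\oplus\bigoplus_{j>k}q_j\mathfrak Mq_j$ are $\mathbf P_k\mathbf H\mathbf P_k$. By (1.2) there is a projection $\mathbf p\in\mathfrak N$ with
$$\operatorname{Tr}(\mathbf q-\mathbf p)\le\theta^2\delta^2,\qquad\|\mathbf Q\mathbf P_k\mathbf p\|^2\le1+\|\mathbf P_k\mathbf H\mathbf P_k\mathbf p\|\le1+\theta^{-1}.$$
Let $e_2\in\mathfrak M$ be the kernel projection of $(\mathbf q-\mathbf p)\mathbf Z$. Then $\tau(e_2^\perp)\le C\theta\epsilon$ and, for all $k$,
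$$\Big\|\sum_{j\le k}z_j\,(e_1\wedge e_2)\Big\|\le\Gamma\ell\,(1+\theta^{-1})^{1/2}.$$

*Step 5. Sums of the small parts.* We need an estimate of Hoffmann-Jørgensen type. Put $v_k=y_k-\tau(y_k)$ and $M_k=\sum_{j\le k}v_j$, so that $\|v_k\|\le2L$. Since $M_k=s_k-\sum_{j\le k}z_j-\tau(Y_k)$, Step 1 gives $N(M_k,\ell_0)\le\mu$ for all $k$, with $\ell_0=C\sigma$.

Let $\ell_1=\ell_0+2L$. Write $M_k=a_k+g_k$, where $a_k=\max\{-\ell_1,\min\{M_k,\ell_1\}\}$. The element $a_k$ is nearest to $M_k$ in $L_2$ among self-adjoint operators $a$ of norm at most $\ell_1$, because $\tau(g_ka)\le\ell_1\|g_k\|_1=\tau(g_ka_k)$.

With $f=\mathbf 1_{[0,\ell_0]}(|M_{k-1}|)$ we have $\|a_{k-1}+fv_kf\|\le\ell_1$ and $g_{k-1}f=0$. By independence,
$$\|g_k\|_2^2\le\|g_{k-1}+v_k-fv_kf\|_2^2\le\|g_{k-1}\|_2^2+2\mu\|v_k\|_2^2.$$
Thus $\|g_n\|_2^2\le2\mu\sigma^2$. Since $M_k=\mathcal E_{\mathfrak M_k}(a_n+g_n)$, applying (1.2) to $g_n$ gives a projection $e_3$ with
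$$\tau(e_3^\perp)\le2\theta^2\mu,\qquad\max_k\|Y_ke_3\|\le C\sigma+\ell_1+\sigma/\theta.$$

Finally let $e=e_1\wedge e_2\wedge e_3$. Then $\tau(e^\perp)\le\psi(\epsilon)+C\theta\epsilon$. As $\sigma\le\Gamma\ell\le L$, the quantity $\max_k\|s_ke\|$ is bounded in terms of $\theta$ and $\epsilon_0$ only. It remains to choose $\theta$ with $C\theta\le\eta$ and to recall that $\mathrm P^*\le1$. ∎

**Corollary 4.4** (The best constant). *Let $C_*=2/(1-w)=2.0996\ldots$, where $w\,\mathrm e^w=\mathrm e^{-3}$. For every $c>C_*$ there is $K\ge1$ such that*
$$\mathrm P^*(K\lambda)\le c\,\max_{1\le k\le n}\tau\big(\mathbf 1_{(\lambda,\infty)}(|s_k|)\big)\tag{4.10}$$
*for all $\lambda>0$ and all finite successively independent self-adjoint sequences in any noncommutative probability space. For $c<C_*$ no such $K$ exists, even if $\mathrm P^*$ is replaced by $\mathrm P_*$ and the variables are symmetric and identically distributed.*

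*Proof.* The equation $\psi(\epsilon_*)=1$ has the solution $\epsilon_*=(1-w)/2=1/C_*$. Since $\psi$ is convex and $\psi(0)=0$, we have $\psi(\epsilon)\le C_*\epsilon$ for $\epsilon\le\epsilon_*$.

Let $\epsilon=\max_kN(s_k,\lambda)$. If $\epsilon=0$ or $\epsilon>\epsilon_*$, then (4.10) is trivial. Otherwise apply Theorem 4.3 with $\epsilon_0=\epsilon_*$ and $\eta=c-C_*$. For the last assertion apply Theorem 2.1 with $\epsilon=\epsilon_*$. ∎

**Remark 4.5.** For commuting variables, (4.10) holds with $c=2$ and $K=3$ by [11]. So the excess of $C_*$ over $2$ is a noncommutative effect. For weakly fully independent variables, Theorem 3.1 and Corollary 4.4 place the infimum of the admissible constants $c$ between $1/\epsilon_1>2.00007$ and $C_*$. Thus the constant $3$ of [12] can be lowered to $2.1$ without any commutation, at the price of a larger level $K$, but at no level can it be lowered to $2$.

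**Remark 4.6.** We have not determined the exact infimum under weakly full independence, nor whether $c=C_*$ itself is admissible under successive independence. The level $K$ produced by our proof is very large. At the level $K=3$ we obtain only the lower bounds of Sections 2 and 3.
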